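\documentclass[conference]{IEEEtran}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{cite}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{{\mathbb E}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\pen}{\mathrm{pen}}
\newcommand{\Tr}{\mathrm{Tr}}

\begin{document}

\title{How Many Initial Samples Does Codelength Validity Need in Gaussian Graphical Models?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Chatterjee and Barron showed that, in linear regression, conditioning on an initial sample makes the $l_0$ penalty a two stage description length with a remainder bounded over all parameters. We determine how far this extends to the other model of their paper, the centered Gaussian graphical model. For every connected graph on $p$ vertices, even a path, a bounded penalty can give a valid conditional codelength only if there are at least $p$ initial samples. Their two stage inequality, which doubles the parameter codelength, needs $2p-1$ initial samples whenever at least two further samples are coded. The $l_1$ penalty obeys the same lower bounds, so it never satisfies Kraft's inequality unconditionally. Both thresholds are attained for almost every initial sample. With $d$ free parameters and $m\ge p$ initial samples of full rank out of $n$, the minimax conditional regret is $\frac d2\log\frac nm+O(d)$. The constant is absolute, and neither decomposability nor any bound on eigenvalues is assumed.
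\end{abstract}

\section{Introduction}
A penalized log likelihood is a description length when it dominates a codelength satisfying Kraft's inequality. Barron, Huang, Li and Luo \cite{BHLL} developed this notion of validity for uncountable parameter spaces, extending the countable theory of \cite{BC}. Chatterjee and Barron \cite{CB} added two results. For Gaussian graphical models they gave a risk bound for the $l_1$ penalty, assuming that the true precision matrix keeps a margin from the boundary of the positive definite cone. For linear regression with $p$ variables they conditioned on $p$ initial samples, and obtained a valid $l_0$ penalty whose lower order terms are bounded up to the edge of the parameter space.

One may hope that conditioning also removes the boundary problem in graphical models, and that a sparse graph needs few initial samples. We show that the first hope is justified. The second fails unless the graph has only small connected components.

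In what follows $G$ is a graph with $p$ vertices and $k$ edges, $d=p+k$, and $q$ is the number of vertices in its largest component. The set $\Theta_G$ consists of the positive definite matrices whose off diagonal entries vanish outside the edges of $G$. We write $P_\theta$ for the joint density of independent $N(0,\theta^{-1})$ vectors. The data form a $p\times n$ matrix $Z=(Z_{in},Z_f)$, with $m$ initial columns and $N=n-m\ge1$ further columns. We hold $Z_{in}$ fixed, and penalties and codes may depend on it.

A penalty is \emph{codelength valid} on $\Theta$, given $Z_{in}$, if
\begin{equation}\label{kraft}
\int\sup_{\theta\in\Theta}P_\theta(Z)\,e^{-\pen(\theta)}\,dZ_f\le1 .
\end{equation}
For $\kappa\ge1$ we call it \emph{$\kappa$-valid} if there are a countable set $\tilde\Theta$ of positive definite matrices and lengths $L$ with $\sum_{\tilde\Theta}e^{-L(\tilde\theta)}\le1$ such that, for all $Z_f$,
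\begin{equation}\label{two}
\begin{split}
&\inf_{\theta\in\Theta}\{-\log P_\theta(Z)+\pen(\theta)\}\\
&\qquad\ge\inf_{\tilde\theta\in\tilde\Theta}\{-\log P_{\tilde\theta}(Z_f)+\kappa L(\tilde\theta)\}.
\end{split}
\end{equation}
Since $L\ge0$, this implies \eqref{kraft}. The inequality used in \cite{CB} is \eqref{two} with $\kappa=2$, the factor that goes with Bhattacharyya risk. It is remarked there that in regression any factor above $1$ can be used.

We prove that, for $N\ge\kappa$, $q\ge2$ and almost every $Z_{in}$, a bounded $\kappa$-valid penalty on $\Theta_G$ exists exactly when
\[
m>\kappa(q-1).
\]
So on a connected graph with $p\ge2$ the combination $m=p$, $\kappa=2$ from regression is impossible once $N\ge2$. We also find the size of the best penalty. Put $\ell_G=\sup_{\Theta_G}\log P_\theta(Z_{in})$. The integral below is infinite for $m<q$, while for $m\ge q$ and almost every $Z_{in}$,
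\begin{equation}\label{regret}
\Big|\log\!\int\!\sup_{\Theta_G}P_\theta(Z)\,dZ_f-\ell_G-\frac d2\log\frac nm\Big|\le Cd
\end{equation}
with $C$ absolute. By Shtarkov's argument \cite{S}, the first two terms together are the minimax conditional regret. Here $\ell_G$ is subtracted because the initial sample is not coded.

\begin{remark}
The term $\frac d2\log n$ is classical for a fixed compact model as $n\to\infty$ \cite{R}. Conditioning as a remedy for noncompactness is developed in \cite{LB} and \cite[Ch.~11]{G}, and the finiteness of Shtarkov and Jeffreys integrals is compared in \cite{GH}. For the complete graph these integrals have closed forms, from which the threshold $m=p$ can be read; see \cite{M} for the version with a conjugate penalty. Jeffreys' prior is also explicit for star shaped models \cite{SS}. The Kraft integral of a quadratic penalty on precision matrices is bounded in \cite{MY}, under a bound on the variances. We know of no earlier threshold for general graphs or for $\kappa>1$. Nor do we know of an estimate like \eqref{regret} for general graphs. It is uniform in the data and allows $d$ to be of order $n^2$.
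\end{remark}

\begin{remark}
The threshold is not the sample size at which the maximum likelihood estimate exists almost surely. That size is $2$ for trees \cite{B} and at most $4$ for planar graphs \cite{GS}.
\end{remark}

\section{Invalidity of $l_1$ and $l_0$ penalties with few initial samples}
We consider penalties for which, with some $a\ge0$,
\begin{equation}\label{growth}
\sup_{\theta\in\mathcal B}\Big\{\pen(\theta)+\frac a2\log\det\theta\Big\}<\infty
\end{equation}
for every bounded set $\mathcal B\subset\Theta_G$. Bounded penalties and the $l_1$ penalty satisfy this with $a=0$. In this section $c$ and $C$ are positive constants which may depend on anything except the point $x$ and the codeword $\tilde\theta$.

\subsection{Kraft's inequality}
The reason for the lower bound is that a spanning tree already lets the distribution stretch along an open set of directions in $\R^q$, while the precision matrix stays bounded.

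Number a largest component $1,\dots,q$ so that each $i\in\{2,\dots,q\}$ has a neighbor $i'<i$. Let $\Omega$ be the set of $x\in\R^p$ such that
\[
x_1\ge1,\qquad x_{i'}\le x_i\le2x_{i'}\quad(2\le i\le q),
\]
and $|x_i|\le1$ for $i>q$. The section of $\Omega$ at $x_1=t$ has volume at least $t^{q-1}$. Hence
\begin{equation}\label{diverge}
\int_\Omega x_1^{-s-1}\,dx=\infty\qquad\text{for } s\le q-1 .
\end{equation}
For $x\in\Omega$ define $\theta_x$ by its quadratic form,
\[
y^T\theta_xy=\frac{y_1^2}{x_1^2}+\sum_{i=2}^q\Big(y_i-\frac{x_i}{x_{i'}}y_{i'}\Big)^2+\sum_{i>q}y_i^2 .
\]
These matrices form a bounded subset of $\Theta_G$. The linear forms being squared are triangular, so $\det\theta_x=x_1^{-2}$. Also $x^T\theta_xx\le p$. With \eqref{growth} this gives
\begin{equation}\label{weights}
\begin{split}
P_{\theta_x}(x)&\ge c\,x_1^{-1},\\
w(x):=P_{\theta_x}(Z_{in})\,e^{-\pen(\theta_x)}&\ge c\,x_1^{-(m+a)} .
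\end{split}
\end{equation}
Write $Z_f=(x,Y)$, where $x$ is the first column. In \eqref{kraft} we restrict to $x\in\Omega$, choose $\theta=\theta_x$ and integrate out $Y$. The Kraft integral is then at least
\begin{equation}\label{kraftlow}
\int_\Omega w(x)P_{\theta_x}(x)\,dx\ge c\int_\Omega x_1^{-(m+a)-1}dx .
\end{equation}
By \eqref{diverge} it is infinite when $m+a\le q-1$.

\subsection{Two stage codes}
Now let $1<\kappa\le N$ and $\alpha=1/\kappa$, and suppose that \eqref{two} holds. We exponentiate it, take the power $\alpha$ and bound the supremum over codewords by a sum. For $x\in\Omega$ and all $Y$,
\[
\big[w(x)P_{\theta_x}(x)P_{\theta_x}(Y)\big]^\alpha
\le\sum_{\tilde\theta}e^{-L(\tilde\theta)}\big[P_{\tilde\theta}(x)P_{\tilde\theta}(Y)\big]^\alpha .
\]
Multiplying by $P_{\theta_x}(Y)^{1-\alpha}$ and integrating over $Y$ gives
\begin{equation}\label{aff}
\big[w(x)P_{\theta_x}(x)\big]^\alpha\le\sum_{\tilde\theta}e^{-L(\tilde\theta)}P_{\tilde\theta}(x)^\alpha\rho^{N-1},
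\end{equation}
where the one sample affinity $\rho=\rho(\tilde\theta,\theta_x)$ satisfies
\[
\rho^2=\frac{(\det\tilde\theta)^\alpha(\det\theta_x)^{1-\alpha}}{\det(\alpha\tilde\theta+(1-\alpha)\theta_x)} .
\]
Put $\beta=(1-\alpha)/(N-1)$. The condition $N\ge\kappa$ says that $\beta\le\alpha$. The denominator is at least $c\max\{\det\tilde\theta,\det\theta_x\}$, and so at least $c(\det\tilde\theta)^{\alpha-\beta}(\det\theta_x)^{1-\alpha+\beta}$. Therefore
\[
\rho^{N-1}\le C\,(\det\tilde\theta)^{(1-\alpha)/2}\,x_1^{1-\alpha}.
\]
Inserting this and \eqref{weights} in \eqref{aff}, we obtain
\[
x_1^{-\alpha(m+a)-1}\le C\sum_{\tilde\theta}e^{-L(\tilde\theta)}(\det\tilde\theta)^{1/2}e^{-\alpha x^T\tilde\theta x/2}.
\]
The integral of the right side over $\R^p$ is at most $C(2\pi/\alpha)^{p/2}$. By \eqref{diverge} this forces $\alpha(m+a)>q-1$. The case $\kappa=1$ is covered by \eqref{kraftlow}, so we have proved the following.

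\begin{theorem}\label{lower}
Let $G$ be any graph, let $Z_{in}$ be any initial sample of size $m\ge0$, and let the penalty satisfy \eqref{growth}.
\begin{enumerate}
\item If $m+a\le q-1$, the integral in \eqref{kraft} with $\Theta=\Theta_G$ is infinite.
\item If $1\le\kappa\le N$ and $m+a\le\kappa(q-1)$, the penalty is not $\kappa$-valid on $\Theta_G$.
\end{enumerate}
\end{theorem}

\begin{remark}
On the full positive definite cone, $\lambda\|\theta\|_1+b$ is therefore not codelength valid for any $\lambda$ and $b$, either unconditionally or given fewer than $p$ samples. The theorem on this penalty in \cite{CB} concerns risk and is not contradicted. It cannot, however, be accompanied by codelength validity on the cone, as the results for linear regression and log density estimation are in \cite{BHLL}.
\end{remark}

\begin{remark}
The condition on $a$ in the first part is sharp. Let $G$ be connected and take $\pen(\theta)=\lambda\|\theta\|_1-\frac a2\log\det\theta$ with $\lambda>0$. Using $\|\theta\|_1\ge\Tr\,\theta$ and maximizing over all positive definite matrices, we bound the integrand in \eqref{kraft} by $C\det(2\lambda I+Z_fZ_f^T)^{-(N+m+a)/2}$. This is integrable when $m+a>p-1$, since it is proportional to a matrix $t$ density \cite[Ch.~4]{GN}.
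\end{remark}

\begin{remark}
A margin from the boundary does not give a uniform remainder. The least eigenvalue of $\theta_x$ is at least $c\,x_1^{-2}$. Fix a penalty with $a=0$, and let $m<q-1$. Restricting \eqref{kraftlow} to $x_1\le c\,\delta^{-1/2}$ shows that the Kraft integral for $\{\theta\in\Theta_G:\theta\succeq\delta I\}$ grows at least like $\delta^{-(q-1-m)/2}$ as $\delta\to0$.
\end{remark}

\section{Validity of $l_0$ penalty in Gaussian Graphical Models}
We now show that the thresholds are attained. Following \cite{CB}, we weight a countable set of parameters by a power of the initial likelihood. In place of their cubic grid we use a packing adapted to the Fisher information, and we compare the sum of the weights with an integral against Jeffreys' measure.

From here on $c$ and $C$ are positive absolute constants, which may change from line to line. We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_F$ for the Frobenius norm. In the first three subsections $G$ is connected, with $p=1$ allowed.

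\subsection{Jeffreys' measure and its cells}
Let $J$ be the volume measure on $\Theta_G$ of the Riemannian metric $\|\Delta\|_\theta=\|\theta^{-1/2}\Delta\theta^{-1/2}\|_F$. Up to a factor $2^{d/2}$ it is Jeffreys' measure. Every power of a likelihood is proportional to a function
\[
f_{u,S}(\theta)=(\det\theta)^{u/2}e^{-\Tr(S\theta)/2},\qquad u>0,\ S\succeq0 .
\]
To \emph{whiten at} $\theta_0\in\Theta_G$ is to use the coordinate $A=\theta_0^{-1/2}\theta\theta_0^{-1/2}$. Then $A$ ranges over the positive definite part of a $d$ dimensional space $M$ of symmetric matrices containing $I$. The metric keeps its form, and so do the functions $f_{u,S}$, up to constant factors. We write $a_1,\dots,a_p$ for the eigenvalues of $A$, and $dA$ for Lebesgue measure on $(M,\|\cdot\|_F)$.

If $S\succ0$, then $f=f_{u,S}$ has a maximizer $\theta_0$ on $\Theta_G$. The first order condition says that $\Tr(S\theta)=u\Tr(\theta_0^{-1}\theta)$ for all $\theta\in\Theta_G$. Whitening at this maximizer, we get
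\begin{equation}\label{lik}
\log\frac{f(\theta_0)}{f(\theta)}=\frac u2\sum_ih(a_i),\quad h(s)=s-1-\log s .
\end{equation}
Note that $h(s)\le(s-1)^2$ for $s\ge1/2$.

Whiten now at any point, and write $dJ=j(A)\,dA$. Then $j(A)^2$ is the determinant of the compression to $M$ of the operator $\Delta\mapsto A^{-1}\Delta A^{-1}$. On the space of all symmetric matrices this operator has the eigenvalues $1/(a_ia_l)$, $i\le l$, in which each $a_i$ occurs $p+1$ times in total. By Cauchy interlacing, $j(A)^2$ is at most the product of the $d$ largest of these eigenvalues, and at least the $d$th power of the smallest. Thus
\begin{equation}\label{density}
\|A\|^{-d}\le j(A)\le\prod_ia_i^{-r_i/2}
\end{equation}
for some $r_i$, depending on $A$, with $0\le r_i\le p+1$ and $\sum_ir_i=2d$.

Let $W$ be a standard Gaussian vector in $M$. It is a conditional expectation of a standard Gaussian symmetric matrix, whose expected operator norm is at most $C\sqrt p$. Jensen's inequality gives
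\begin{equation}\label{gauss}
\E\|W\|_F\le\sqrt d,\qquad\E\|W\|\le C\sqrt p .\end{equation}
For $t\ge p$ define the \emph{cell} $U_t(\theta_0)\subset\Theta_G$, after whitening at $\theta_0$, by
\[
\|A-I\|<\tfrac14,\qquad\|A-I\|_F<\tfrac14\sqrt{d/t}.
\]
For a small absolute $\epsilon>0$, \eqref{gauss} and Markov's inequality show that $I+\epsilon W/\sqrt t$ lies in the cell with probability at least $1/2$. Its density is at most $(t/2\pi\epsilon^2)^{d/2}$. Hence
\begin{equation}\label{volume}
\int_{U_t(\theta_0)}dA\ge(c/t)^{d/2}.
\end{equation}

Let $f=f_{u,S}$ with $u\le t$, and let $\theta_0$ be arbitrary. The cell is symmetric about $I$, and for $I\pm\Delta$ in it we have
\begin{align*}
\tfrac12[f(I+\Delta)+f(I-\Delta)]&\ge f(I)\det(I-\Delta^2)^{u/4}\\
&\ge f(I)\,e^{-u\|\Delta\|_F^2/2}.
\end{align*}
The last factor is at least $e^{-d/32}$. With \eqref{density} and \eqref{volume} we conclude that
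\begin{equation}\label{local}
\int_{U_t(\theta_0)}f\,dJ\ge(c/t)^{d/2}f(\theta_0).
\end{equation}

\subsection{The integral over the whole cone}
We claim that for $f=f_{u,S}$ with $S\succ0$ and $u>p-1$,
\begin{equation}\label{global}
\int_{\Theta_G}f\,dJ\le\frac1\eta\Big(\frac C{u+2}\Big)^{d/2}\max_{\Theta_G}f,
\end{equation}
where $\eta=\min\{1,u-p+1\}$. We whiten at the maximizer.

Suppose first that $u\ge p+1$. Let $g(s)=\min\{s^2,|s|\}$. For $s>0$ one has $h(s)\ge g(s-1)/4$ and $s-1\ge g(s-1)/4-2$. So for $0\le b\le1$,
\begin{align*}
h(s)+b\log s&=(1-b)h(s)+b(s-1)\\
&\ge g(s-1)/4-2b .
\end{align*}
We apply this with $s=a_i$ and $b=r_i/u$. Write $g(\Delta)$ for the sum of $g$ over the eigenvalues of $\Delta$. Then \eqref{lik} and \eqref{density} give
\begin{equation}\label{point}
f(A)\,j(A)\le f(I)\,e^{2d}\,e^{-u\,g(A-I)/8}.
\end{equation}

For integers $s\ge1$ let $D_s=\{\Delta\in M:g(\Delta)\le sd/u\}$. Split the eigenvalues of $\Delta\in D_s$ according to whether their modulus exceeds $1$. This writes $\Delta$ as a matrix of squared Frobenius norm at most $sd/u$ plus a matrix of nuclear norm at most $sd/u$. By \eqref{gauss} and $u\ge p$,
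\[
\E\sup_{\Delta\in D_s}\Tr(\Delta W)\le d\sqrt{\frac su}+\frac{Csd\sqrt p}u\le\frac{Csd}{\sqrt u}.
\]
Urysohn's inequality \cite[Ch.~1]{P} implies that a compact set $D\subset\R^d$ has volume at most $(C\,\E\sup_{y\in D}\langle y,W\rangle/d)^d$. Hence $D_s$ has volume at most $(Cs/\sqrt u)^d$, and
\begin{align*}
\int_Me^{-u\,g(\Delta)/8}\,d\Delta&\le\sum_{s\ge1}e^{-(s-1)d/8}\Big(\frac{Cs}{\sqrt u}\Big)^d\\
&\le\Big(\frac C{\sqrt u}\sum_{s\ge1}se^{-(s-1)/8}\Big)^d .
\end{align*}
Together with \eqref{point}, this proves \eqref{global} for $u\ge p+1$.

To reach all $u>p-1$ we add two artificial samples. Put $v=u+2$, so that $v>p+1$. By \eqref{lik} and a Gaussian integral,
\[
\frac{f(A)}{f(I)}=\frac{e^{pu/2}}{(2\pi)^p}\int_{\R^{p\times2}}f_{v,\,uI+XX^T}(A)\,dX .
\]
We integrate against $J$ and apply the case already proved for each $X$. The maximum which appears is at most the maximum over all positive definite matrices, which is
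\[
(v/e)^{pv/2}\det(uI+XX^T)^{-v/2}.
\]
The normalizing constant of the matrix $t$ density \cite[Ch.~4]{GN} is, for $u>p-1$,
\[
\int\det(uI+XX^T)^{-v/2}dX=\frac{(2\pi)^p\,u^{-pu/2}}{\prod_{i=0}^{p-1}(u-i)} .
\]
Since $(v/u)^{u/2}\le e$, these combine to give
\[
\int f\,dJ\le f(I)\Big(\frac Cv\Big)^{d/2}\prod_{i=0}^{p-1}\frac{u+2}{u-i}.
\]
The product decreases in $u$. At $u=p-1+\eta$ it is at most $(p+2)^p/(\eta\,(p-1)!)\le C^d/\eta$. This proves \eqref{global}.

\subsection{The conditional code}
Let $m>\kappa(p-1)$ and let $Z_{in}$ have rank $p$. Put $t=n/\kappa+2$. Choose a maximal family of pairwise disjoint cells $U_t(\tilde\theta)$, and let $\tilde\Theta$ be the set of their centers. It is countable because the cells are open, and it does not depend on the data.

Take $f(\theta)=P_\theta(Z_{in})^{1/\kappa}$, so that $u=m/\kappa$. We sum \eqref{local} over the cells and use \eqref{global}. Since $t/(u+2)\le n/m$,
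\begin{equation}\label{sum}
F:=\sum_{\tilde\theta\in\tilde\Theta}f(\tilde\theta)\le\frac{e^{\ell_G/\kappa}}\eta\Big(\frac{Cn}m\Big)^{d/2}.
\end{equation}
Define $L(\tilde\theta)=\log(F/f(\tilde\theta))$, which satisfies Kraft's inequality.

Given $Z_f$, let $\hat\theta$ maximize $P_\theta(Z)$ over $\Theta_G$. By maximality of the family, $U_t(\hat\theta)$ meets some $U_t(\tilde\theta)$, say at $\theta'$. The operator norm conditions give $\frac35\hat\theta\preceq\tilde\theta\preceq\frac53\hat\theta$, and then
\[
\|\tilde\theta-\hat\theta\|_{\hat\theta}\le\|\theta'-\hat\theta\|_{\hat\theta}+\tfrac53\|\theta'-\tilde\theta\|_{\tilde\theta}\le\sqrt{d/t}.
\]
By \eqref{lik}, replacing $\hat\theta$ by $\tilde\theta$ lowers the log likelihood of $Z$ by at most $nd/(2t)\le\kappa d/2$. Therefore
\begin{align*}
-\log P_{\tilde\theta}(Z_f)+\kappa L(\tilde\theta)&=-\log P_{\tilde\theta}(Z)+\kappa\log F\\
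&\le-\log P_{\hat\theta}(Z)+\kappa\big(\tfrac d2+\log F\big).
\end{align*}
So the constant penalty $\kappa(d/2+\log F)$ is $\kappa$-valid, and \eqref{sum} bounds it.

\subsection{General graphs and matching lower bounds}
For a general graph the model is a product over components. We assume that the rows of $Z_{in}$ belonging to any one component are linearly independent. This holds almost everywhere when $m\ge q$. Taking the product of the codebooks and adding the lengths gives a valid penalty equal to the sum of those of the components.

For the converse, note that if a penalty is valid then so is its supremum. It therefore suffices to consider a constant penalty $V$.

We begin with \eqref{kraft}. The integral factors over components, so we may take $G$ connected and $m\ge p$. We use \eqref{global} with $u=n$, integrate over $Z_f$, and then use \eqref{local} with $t=u=m$. This gives
\begin{equation}\label{conv1}
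\begin{split}
e^V&\ge(cn)^{d/2}\int P_\theta(Z_{in})\,dJ(\theta)\\
&\ge e^{\ell_G}(cn/m)^{d/2}.
\end{split}
\end{equation}

Next suppose that $V$ is $\kappa$-valid for a general graph, with $N\ge p$, $m\ge\kappa$ and $m>\kappa(q-1)$. Whiten at the maximizer of $P_\theta(Z_{in})$. Let $U$ be the product, over components, of the cells at this maximizer with $t=m/\kappa+2$. By \eqref{volume} it has volume at least $(c/t)^{d/2}$. By \eqref{lik}, $P_\theta(Z_{in})^{1/\kappa}\ge e^{\ell_G/\kappa-d}$ on $U$.

For each $\theta\in U$ we apply \eqref{two} to data with $Z_fZ_f^T=N\theta^{-1}$. Such data exist because $N\ge p$. They satisfy $P_{\tilde\theta}(Z_f)/P_\theta(Z_f)=e^{-ND(\theta,\tilde\theta)}$, where
\[
D(\theta,\tilde\theta)=\tfrac12\big[\Tr(\tilde\theta\theta^{-1})-p-\log\det(\tilde\theta\theta^{-1})\big]\ge0 .
\]
It follows that, for $\theta\in U$,
\begin{equation}\label{cover}
e^{(\ell_G-V)/\kappa-d}\le\sum_{\tilde\theta}e^{-L(\tilde\theta)}e^{-ND(\theta,\tilde\theta)/\kappa}.
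\end{equation}
Fix $\tilde\theta$ and write $D(A)$ for $D(\theta,\tilde\theta)$. As a function of $A^{-1}$ it is nonnegative and strongly convex, with an absolute constant, on the convex set $0\prec A^{-1}\preceq\frac43I$. For $A,A'$ in the closure of $U$, comparison with the midpoint of $A^{-1}$ and $A'^{-1}$ gives
\[
D(A)+D(A')\ge c\|A^{-1}-A'^{-1}\|_F^2\ge c\|A-A'\|_F^2 .
\]
Taking $A'$ to minimize $D$ on this closure yields $D(A)\ge c\|A-A'\|_F^2$. The integral of $e^{-ND/\kappa}$ over $U$ is thus at most $(C\kappa/N)^{d/2}$. Since $\kappa t\le3m$, its average over $U$ is at most
\[
\min\{1,(Cm/N)^{d/2}\}\le(Cm/n)^{d/2}.
\]
Averaging \eqref{cover} over $U$ now bounds $V$ from below. We collect the results.

\begin{theorem}\label{upper}
There is an absolute constant $C$ with the following property. Let $G$ be any graph, let $n>m\ge\kappa\ge1$ and $m>\kappa(q-1)$, and put $\eta=\min\{1,m/\kappa-q+1\}$. Suppose that within each component the rows of $Z_{in}$ are linearly independent.
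\begin{enumerate}
\item The following constant penalty is $\kappa$-valid on $\Theta_G$:
\[
\ell_G+\kappa\Big[\frac d2\log\frac nm+Cd+p\log\frac1\eta\Big].
\]
\item Every codelength valid penalty on $\Theta_G$ has supremum at least $\ell_G+\frac d2\log\frac nm-Cd$.
\item If $N\ge p$, every $\kappa$-valid penalty on $\Theta_G$ has supremum at least $\ell_G+\kappa\big[\frac d2\log\frac nm-Cd\big]$.
\end{enumerate}
\end{theorem}

For $\kappa=1$ and $\kappa=2$ we have $\eta\ge1/2$, so the term in $\eta$ is absorbed in $Cd$. The first two parts with $\kappa=1$ give \eqref{regret}.

\subsection{An unknown graph}
Let $G(\theta)$ be the graph of the nonzero off diagonal entries of $\theta$, and let $k(\theta)$ be its number of edges. For $1\le K\le\binom p2$, let $\Theta^K$ be the set of positive definite matrices with $k(\theta)\le K$. Graphs with at most $K$ edges have components of at most $q_K=\min\{K+1,p\}$ vertices, and a path attains this size. Applying Theorem~\ref{lower} to this path gives the necessity below.

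For sufficiency we take the union of the codebooks over all these graphs. For a graph with $k$ edges we increase the lengths by $(k+1)\log2+\log\binom{p(p-1)/2}k$, so that Kraft's inequality holds for the union.

\begin{theorem}
Let $1\le\kappa\le N$. For almost every $Z_{in}$, a bounded $\kappa$-valid penalty on $\Theta^K$ exists if and only if
\[
m>\kappa\min\{K,p-1\}.
\]
In that case, with $k=k(\theta)$ and $\eta=\min\{1,m/\kappa-q_K+1\}$, one such penalty is
\begin{align*}
\pen(\theta)={}&\kappa\Big[\frac{p+k}2\log\frac nm+\log\binom{p(p-1)/2}k\\
&\quad+C(p+k)+p\log\frac1\eta\Big]+\ell_{G(\theta)} .
\end{align*}
\end{theorem}

\begin{remark}
The term $\ell_{G(\theta)}$ may be replaced by its maximum over $\Theta^K$, which does not affect the minimization. We have not determined the best constant $C$, and we do not claim that the binomial term is necessary. Our lower bounds concern the conditions \eqref{kraft} and \eqref{two}. They do not exclude risk bounds obtained by other means.
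\end{remark}

\begin{remark}
For a connected graph, Jeffreys' posterior is proper for almost every sample of size $m\ge p$, by \eqref{global}. It is improper for every sample of size $m<p$. Indeed, for $n\ge p$, \eqref{local} gives $\sup_\theta P_\theta(Z)\le(Cn)^{d/2}\int P_\theta(Z)\,dJ$. Integrating over $Z_f$ and applying Theorem~\ref{lower} shows that $\int P_\theta(Z_{in})\,dJ=\infty$.
\end{remark}

\end{document}
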